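\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\floatstyle{plain}
\newfloat{algorithm}{h}{lop}
\floatname{algorithm}{Algorithm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\frob}{\mathsf{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}

\title{Rinse: Query-Optimal Preconditioning\\ under Unknown Kronecker Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

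\begin{document}
\maketitle

\begin{abstract}
Shampoo and related optimizers assume that the ill-conditioning of a problem over matrices or tensors is roughly a Kronecker product. We determine how many gradients it takes to exploit this structure when the factors are unknown. Suppose that some Kronecker preconditioner reduces the condition number of a quadratic to $\kappa$. For matrices of bounded aspect ratio, and for cubical tensors of every even order, we prove that $\widetilde\Theta(\kappa)$ gradient evaluations are necessary and sufficient to minimize it in high dimension. The dimension and the Euclidean condition number enter only through logarithms. Our algorithm has the memory and per-step cost of matrix Shampoo, up to logarithmic factors. It builds a preconditioner with condition number $\tO(\kappa^2)$, and we show that beating $\kappa^2$ takes a number of gradients linear in the side length. The analysis rests on a generalization property of Shampoo's two statistics: when computed from polylogarithmically many samples of an arbitrary Gaussian matrix, they control a fresh sample in spectral norm.
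\end{abstract}

\section{Introduction}

A full preconditioner for an $m\times n$ parameter matrix has $m^2n^2$ entries. Shampoo~\cite{gks} and K-FAC~\cite{kfac} replace it with a Kronecker product $A\otimes B$, which is described by $m^2+n^2$ numbers. The hope is that such a product accounts for most of the ill-conditioning, and that its factors can be learned quickly. Counting supports the second hope, since for $m\approx n$ a single gradient has about as many entries as both factors together.

We ask whether the first hope implies the second. Consider a quadratic $f$ on $\R^{m\times n}$ whose Hessian $H$ satisfies
\begin{equation}\label{eq:class}
A\otimes B\preceq H\preceq \kappa\,A\otimes B,
\qquad I\preceq H\preceq\chi I,
\end{equation}
for \emph{unknown} matrices $A,B\succ0$. We think of $\kappa$ as moderate, and of $\chi$ and the dimensions as huge. An example is weighted multi-output least squares, whose Hessian $\sum_i x_i^{}x_i\tr\otimes C_i$ has the same form as the Gauss--Newton matrix of a fully connected layer. If every $C_i$ is within a factor $\kappa$ of a multiple of one matrix $B$, the first condition in \eqref{eq:class} holds however ill-conditioned the features and $B$ are.

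With $A$ and $B$ in hand, conjugate gradients minimizes $f$ in about $\sqrt\kappa$ steps. Without them it takes about $\sqrt\chi$. One can also spend $m+n$ gradients to read off the restrictions of $H$ to one column and one row. This determines each factor up to $\kappa$, leaves a condition number of at most $\kappa^3$, and costs about $m+n+\kappa^{3/2}$ gradients in all.

We show that the correct answer is $\widetilde\Theta(\kappa)$ when $m$ and $n$ are comparable and large (Theorems~\ref{thm:main} and~\ref{thm:lower}). Polynomial dependence on the dimension and on $\chi$ disappears, and the errors in the two factors do not multiply. Up to logarithms, an algorithm that knows neither factor can match gradient descent with the best Kronecker preconditioner, and it can do no better. The same answer holds for tensors of any order whose modes split into two groups of comparable size (Theorem~\ref{thm:tensor}).

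These tight bounds concern quadratics with exact gradients. For general convex functions, and for cubical tensors of odd order, we obtain the weaker upper bound $\tO(\kappa^{3/2})$ and do not know whether it is optimal.

\subsection{Rinse for matrices}

Our method, which we call Rinse, is outlined in Algorithm~\ref{alg:rinse}. It first \emph{calibrates} the coordinates so that each unknown factor has condition number about $\kappa$. The Hessian may still have condition number $\kappa^3$. However, it is now within about $\kappa^2$ of an operator that acts only from the left, and also within about $\kappa^2$ of one that acts only from the right. Learning either would suffice, but with few gradients part of each may stay invisible. Rinse uses, for each part of the space, whichever side it can learn.

It does so by accumulating an approximate inverse $Q$ of $H$. In each round it draws a few random matrices $W_j$ from the directions in which $Q$ is too small, and forms Shampoo's statistics $L$ and $R$ from them. These \emph{slow directions} take the place of Shampoo's gradients. Let $S$ be the Kronecker sum $Z\mapsto L^{1/2}Z+ZR^{1/2}$. The image under $S$ of a spectral-norm ball of polylogarithmic radius has two properties. It contains most of the slow directions that were not sampled, and the curvature of $f$ on it is small. Rinse bounds this curvature by a second Kronecker sum $D$ and adds $SD^{-1}S$ to $Q$. After polylogarithmically many rounds no slow direction remains.

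\begin{algorithm}[t]
\begin{center}\fbox{\begin{minipage}{0.88\textwidth}
\begin{algorithmic}
\STATE Calibrate: $H\gets(F_1\otimes F_2)\tr H(F_1\otimes F_2)$ \COMMENT{Lemma~\ref{lem:calibrate}}
\STATE Initialize $Q=I/(2\lambda)$ with $\lambda\ge\norm{H}_2$
\FOR{$i=1,\ldots,i_{\max}$}
  \STATE Set $H_i=H+2^{-i}\lambda I$
  \FOR{$J$ rounds}
    \STATE Draw independent $W_0,\ldots,W_s$, each $\approx(QH_i)^{-p/2}\xi$ with $\xi\sim\mathcal N(0,Q)$
    \STATE $L=\eps I_m+\sum_{j\ge1} W_j^{}W_j\tr$;\quad $R=\eps I_n+\sum_{j\ge1} W_j\tr W_j^{}$;\quad $S=L^{1/2}\oplus R^{1/2}$
    \STATE Find $D=D_1\oplus D_2\succeq SH_iS$ with small $\Tr D_1+\Tr D_2$ \COMMENT{Lemma~\ref{lem:cover}}
    \STATE $Q\gets Q+SD^{-1}S$
  \ENDFOR
\ENDFOR
\STATE Run conjugate gradients preconditioned by $Q$
\end{algorithmic}
\end{minipage}}\end{center}
\caption{Rinse, matrix case. The parameters are set in Section~\ref{sec:matrix}.}
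\label{alg:rinse}
\end{algorithm}

\subsection{Related work}

The regret bound of Gupta, Koren and Singer~\cite{gks} has been sharpened and extended in several directions~\cite{xie,asgo,jiang,lidonglin}. These analyses give sublinear rates in terms of traces or matrix norms, and do not yield a rate governed by the $\kappa$ of \eqref{eq:class}. Fitting Kronecker factors to random Hessian--vector products was proposed by Li~\cite{psgd}, and Kronecker sums of roots of Shampoo's statistics appear in CASPR~\cite{caspr}. Structured approximation of an explicitly given matrix is studied in~\cite{vanloan,dogan,zli}. Franks et al.~\cite{franks} estimate a covariance from very few samples when it is exactly a Kronecker product.

Closest in spirit is the work of Jambulapati et al.~\cite{jambulapati}. They recover a near-optimal preconditioner from the convex cone spanned by a given dictionary, with a number of products polynomial in the optimal condition number. They also show that Jacobi preconditioning at most squares the best diagonal condition number. Kronecker products do not form a convex cone, and Theorem~\ref{thm:lower} shows that near-optimal recovery from few products is impossible for them. Theorem~\ref{thm:main} shows that the squared guarantee survives. We know of no earlier published bound for the class \eqref{eq:class} that is polylogarithmic in both the dimension and $\chi$.

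Several ingredients have classical sources. Splitting a Gaussian matrix into a row part and a column part goes back to Lust-Piquard and Pisier~\cite{lpp}, and a factorization of the form $aZ+Zb$ appears in Cadilhac~\cite{cadilhac}. There $a$ and $b$ depend on the whole covariance, whereas Lemma~\ref{lem:key} obtains them from a few samples. The existence of the operator $D$ is the noncommutative little Grothendieck inequality~\cite{haagerup}; Lemma~\ref{lem:cover} finds it with polylogarithmically many products. Inverse-power potentials and the device of halving a ridge are borrowed from spectral sparsification~\cite{leesun,kapralov}. Calibration is a damped form of operator scaling~\cite{gurvits}, and its estimator truncates singular values in the spirit of Minsker~\cite{minsker}. Our lower bound for minimization is a reduction to a theorem of Derezi\'nski, Epperly and Meyer~\cite{dem}.

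\section{Background and technical tools}

We write $\norm{\cdot}_2$, $\norm{\cdot}_\frob$ and $\norm{\cdot}_*$ for the spectral, Frobenius and nuclear norms, and put $d=m+n$. An \emph{operator} is a linear map on $\R^{m\times n}$, a space we equip with the inner product $X\bullet Y=\Tr(X\tr Y)$. For an operator $H\succeq0$ we let $\norm{W}_H^2=W\bullet HW$. The ratio of the extreme eigenvalues of a map with positive spectrum is denoted $\cond(\cdot)$. The letters $c$ and $C$ stand for positive universal constants.

The notation $\tO$ hides a fixed power of a logarithm $\ell$ that is specified in each statement. Every routine below makes $\tO(1)$ calls to other randomized routines, with fresh randomness each time. We run these calls with failure probability $e^{-C\ell}$ and condition on their success, which a union bound justifies.

\subsection{Kronecker products and sums}

The Kronecker product acts by $(A\otimes B)W=AWB\tr$, and the Kronecker sum is $A\oplus B=A\otimes I+I\otimes B$. For $D_1,D_2\succeq0$,
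\begin{equation}\label{eq:sum}
\norm{Z}_{D_1\oplus D_2}^2=\Tr(D_1ZZ\tr)+\Tr(D_2Z\tr Z)\le(\Tr D_1+\Tr D_2)\,\norm{Z}_2^2 .
\end{equation}
The partial traces of an operator $H$ are the matrices defined by $\Tr(X\Tr_2H)=\Tr((X\otimes I)H)$ and $\Tr(Y\Tr_1H)=\Tr((I\otimes Y)H)$ for all $X$ and $Y$. They preserve the semidefinite order.

\subsection{Preconditioned iterations}

A \emph{query} is a product $W\mapsto HW$. Since $HW=\nabla f(W)-\nabla f(0)$, queries and gradient evaluations are interchangeable. We call $W$ an \emph{$\varepsilon$-minimizer} if $f(W)-\min f\le\varepsilon\,(f(0)-\min f)$.

We use two standard facts~\cite{greenbaum}. Conjugate gradients preconditioned by $Q\succ0$ finds an $\varepsilon$-minimizer in $O(\sqrt{\cond(QH)}\log(2/\varepsilon))$ steps. For $0<a<b$ and $0<\zeta<1$, there is an explicit polynomial $q$ of degree $O(\sqrt{b/a}\log(2/\zeta))$ with $|xq(x)-1|\le\zeta$ on $[a,b]$.

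\subsection{Random matrices}

A \emph{Gaussian matrix} has centered, jointly Gaussian entries with an arbitrary nonzero covariance. The following facts are standard; see Appendix~\ref{app:more}.

\begin{lemma}\label{lem:conc}
Let $0<\delta<1$.
\begin{enumerate}[label=(\roman*),nosep]
\item The average of $b$ i.i.d.\ $d\times d$ matrices of spectral norm at most $\tau$ is within $C\tau\sqrt{\log(2d/\delta)/b}$ of its mean, in spectral norm, with probability $1-\delta$.
\item Let $V$ be a symmetric $d\times d$ Gaussian matrix and $\sigma^2=\norm{\E V^2}_2$. Then $\E\norm{V}_2^2\le C\sigma^2\log(2d)$. Moreover, $b\ge C\log^3(2d/\delta)$ independent copies satisfy $\frac1b\sum_jV_j^2\succeq\E V^2-\frac{\sigma^2}{4}I$ with probability $1-\delta$.
\item A centered Gaussian vector $y$ satisfies $c\delta^2\,\E\norm{y}^2\le\norm{y}^2\le C\log(2/\delta)\,\E\norm{y}^2$ with probability $1-\delta$.
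\end{enumerate}
\end{lemma}

\subsection{Matrix inequalities}

The next lemma turns a bound that holds on average into one that holds in every direction. We will use it twice, and we prove it in Appendix~\ref{app:more}. Throughout, $p$ is the least even integer with $p\ge\max\{2,\ln(mn)\}$.

\begin{lemma}\label{lem:boost}
Let $\Sigma\succ0$ be an operator, let $\alpha,\beta\ge1$, and let $Q_0\succeq\Sigma/\alpha$. For $j\ge0$ let $Q_{j+1}=Q_j+U_j$ with $U_j\succ0$, and put $T_j=\Sigma^{-1/2}Q_j\Sigma^{-1/2}$. Suppose that for each $j$ there is a Gaussian matrix $Y$ such that the covariance of $\Sigma^{-1/2}Y$ lies between $\frac12T_j^{1-p}$ and $2T_j^{1-p}$, and
\[
\E\norm{Y}_{U_j^{-1}}^2\le\beta\,\E\norm{Y}_{\Sigma^{-1}}^2 .
\]
Then $Q_J\succeq\Sigma/(30\beta)$ for all $J\ge p\ln\ln(e\alpha)$.
\end{lemma}

\section{Analysis of Rinse for matrices}\label{sec:matrix}

We assume that numbers $2\le\kappa\le\chi$ for which \eqref{eq:class} holds are given. Let $\gamma=\max\{m/n,n/m\}$ be the aspect ratio.

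\begin{theorem}\label{thm:main}
Let $H$ satisfy \eqref{eq:class} and let $\ell=\log(d\chi/\delta)$. Using $\tO(\gamma\kappa)$ queries, Rinse finds with probability $1-\delta$ an operator $Q\succ0$ such that
\[
\cond(QH)=\tO(\kappa^2).
\]
It therefore finds an $\varepsilon$-minimizer with $\tO\big(\gamma\kappa+\kappa\log(1/\varepsilon)\big)$ gradient evaluations.
\end{theorem}

Both exponents of $\kappa$ are optimal, as we show in Section~\ref{sec:lower}. Some dependence on $\gamma$ is unavoidable, because for $n=1$ every Hessian is an exact Kronecker product. Time and memory are discussed in Section~\ref{sec:impl}.

The heart of the proof is the following lemma. With a handful of samples, neither $L$ nor $R$ need resemble its expectation. For instance, if $W=\xi v\tr$ with $\xi$ isotropic and $v$ fixed, then $L$ misses almost all of a fresh sample. In this example $R$ makes up for it. The lemma says that the two statistics always make up for each other.

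\begin{lemma}\label{lem:key}
Let $W$ be an $m\times n$ Gaussian matrix, let $0<\eta\le1$, and put $\ell=\log(d/\eta\delta)$. Take independent copies $W_0,\ldots,W_s$ with $s=\lceil C\ell^4\rceil$, set $\eps=\eta\norm{W_0}_\frob^2$, and define
\[
L=\eps I_m+\sum_{j=1}^sW_j^{}W_j\tr,\qquad
R=\eps I_n+\sum_{j=1}^sW_j\tr W_j^{},\qquad
S=L^{1/2}\oplus R^{1/2}.
\]
With probability $1-\delta$ over the copies, $\E_W\norm{S^{-1}W}_2^2\le C\ell^3$.
\end{lemma}

\begin{proof}
Condition on $W_0$ and let $\theta=\max\{\eps,\E\norm{W}_\frob^2\}$. By Lemma~\ref{lem:conc}(iii), $\log(\theta/\eps)=O(\ell)$. Pass to the symmetric matrix
\[
X=\begin{pmatrix}0&W\\W\tr&0\end{pmatrix},
\qquad\text{so that}\qquad
\Gamma:=\diag(L,R)=\eps I+\sum_{j=1}^sX_j^2 .
\]
For $\tau>0$ define $V_\tau=\sqrt\tau\,(\Gamma+\tau I)^{-1/2}X(\Gamma+\tau I)^{-1/2}$.

We first show that $\norm{\E_WV_\tau^2}_2\le1$ with high probability, for any fixed $\tau$. Split the samples into batches of size $b=O(\ell^3)$. Let $\Gamma_i$ be $(\eps+\tau)I$ plus the sum of $X_j^2$ over the first $i$ batches, and put
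\[
\Phi_i=\tau\,\E_W[X\Gamma_i^{-1}X],\qquad
\sigma_i^2=\norm{\Gamma_i^{-1/2}\Phi_i\Gamma_i^{-1/2}}_2 .
\]
Adding samples increases $\Gamma_i$ and decreases $\Phi_i$, so it never increases $\sigma_i$. Initially $\sigma_0^2\le\theta/\eps$.

Condition on the first $i$ batches, and apply Lemma~\ref{lem:conc}(ii) to the next one with $V=\sqrt\tau\,\Gamma_i^{-1/2}X\Gamma_i^{-1/2}$. Conjugating by $\Gamma_i^{1/2}$ and using $\tau\Gamma_i^{-1}\preceq I$ gives
\[
\Phi_{i+1}\preceq\Phi_i
\preceq\frac{\sigma_i^2}{4}\Gamma_i+\frac1b\sum_{j\in\text{batch }i+1}\tau X_j\Gamma_i^{-1}X_j
\preceq\frac{\sigma_i^2}{4}\Gamma_i+(\Gamma_{i+1}-\Gamma_i).
\]
Hence $\sigma_{i+1}^2\le\max\{\sigma_i^2/4,1\}$. After $O(\ell)$ batches $\sigma_i\le1$, which proves the claim.

Apply the claim to the $O(\ell)$ values $\tau=\eps,2\eps,4\eps,\ldots$, up to the first that exceeds $\theta$. For any $\tau'\le\theta$, the smallest grid value $\tau\ge\tau'$ satisfies $\Gamma+\tau I\preceq2(\Gamma+\tau'I)$, and so $\norm{V_{\tau'}}_2\le2\norm{V_\tau}_2$. By Lemma~\ref{lem:conc}(ii), $\E_W\norm{V_\tau}_2^2\le C\ell$ for all $\tau\le\theta$. For $\tau>\theta$ we have directly $\E_W\norm{V_\tau}_2^2\le\theta/\tau$.

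Finally, the identity $\frac{1}{\sqrt x+\sqrt y}=\frac1\pi\int_0^\infty\frac{\sqrt\tau\,d\tau}{(x+\tau)(y+\tau)}$, applied in eigenbases of $L$ and $R$, gives
\[
S^{-1}W=\frac1\pi\int_0^\infty\sqrt\tau\,(L+\tau I)^{-1}W(R+\tau I)^{-1}\,d\tau .
\]
The integrand has spectral norm at most $\norm{V_\tau}_2/(\eps+\tau)$. By Minkowski's inequality,
\[
\big(\E_W\norm{S^{-1}W}_2^2\big)^{1/2}
\le\int_0^\theta\frac{C\sqrt\ell}{\eps+\tau}\,d\tau+\int_\theta^\infty\frac{\sqrt\theta}{\tau^{3/2}}\,d\tau
=O(\ell^{3/2}).\qedhere
\]
\end{proof}

Our first application dominates any quadratic form that is bounded on the spectral-norm ball by a Kronecker sum. It is an approximate and constructive converse to \eqref{eq:sum}.

\begin{lemma}\label{lem:cover}
Let $M\succeq0$ be an operator, and suppose we are given $\nu>0$ such that $\norm{Z}_M^2\le\nu\norm{Z}_2^2$ for all $Z$. Let $\ell=\log(d/\delta)$. Using $\tO(1)$ products with $M$ one can find, with probability $1-\delta$, matrices $D_1,D_2\succ0$ such that
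\[
M\preceq D_1\oplus D_2
\qquad\text{and}\qquad
\Tr D_1+\Tr D_2=\tO(\nu).
\]
\end{lemma}

\begin{proof}
Rescale so that $\nu=1$, which implies $M\preceq I$. Let $\Sigma=M+I/d$. Then $\norm{Z}_\Sigma^2\le2\norm{Z}_2^2$, and by duality $\norm{Y}_*^2\le2\norm{Y}_{\Sigma^{-1}}^2$ for all $Y$.

We apply Lemma~\ref{lem:boost}, starting from $Q_0=(I_m/d)\oplus(I_n/d)\succeq\Sigma/d$. In round $j$ let
\[
Y=(\Sigma Q_j^{-1})^{p/2}\xi,\qquad\xi\sim\mathcal N(0,Q_j).
\]
A sample costs $p/2$ products, and $\Sigma^{-1/2}Y=T_j^{-p/2}\Sigma^{-1/2}\xi$ has covariance $T_j^{1-p}$. Form $L,R,S$ from samples $Y_0,\ldots,Y_s$ as in Lemma~\ref{lem:key}, with $\eta=1/d^2$. Set $t=\Tr L^{1/2}+\Tr R^{1/2}$ and $U_j=S/t$.

The quantity $\Tr L^{1/2}$ is the nuclear norm of the block matrix $(\sqrt\eps I_m,Y_1,\ldots,Y_s)$, and similarly for $R$. The triangle inequality thus gives $t\le2\sum_{i=0}^s\norm{Y_i}_*$. By Lemma~\ref{lem:conc}(iii),
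\[
t^2\le8(s+1)\sum_{i=0}^s\norm{Y_i}_{\Sigma^{-1}}^2\le\tO(1)\,\E\norm{Y}_{\Sigma^{-1}}^2 .
\]
On the other hand, \eqref{eq:sum} and Lemma~\ref{lem:key} give
\[
\E_Y\norm{Y}_{U_j^{-1}}^2=t\,\E_Y\norm{S^{-1}Y}_S^2\le t^2\,\E_Y\norm{S^{-1}Y}_2^2=\tO(t^2).
\]
So Lemma~\ref{lem:boost} applies with an explicit $\beta=\tO(1)$, and $M\preceq30\beta Q_J$ after $J=\tO(1)$ rounds. Each of $Q_0,U_0,\ldots,U_{J-1}$ is a Kronecker sum whose two factors have total trace one. Hence $30\beta Q_J$ has the required form.
\end{proof}

We now bring in the Hessian. Call an operator $H$ \emph{two-way $K$-conditioned} if there are matrices $A',B'\succ0$ with
\begin{equation}\label{eq:twoway}
A'\otimes I\preceq H\preceq K\,A'\otimes I
\qquad\text{and}\qquad
I\otimes B'\preceq H\preceq K\,I\otimes B' .
\end{equation}
Evaluating $A'\otimes I\preceq K\,I\otimes B'$ at rank-one matrices shows that $\norm{A'}_2\le K\lambda_{\min}(B')$, and the same holds with the roles exchanged. Therefore
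\begin{equation}\label{eq:crude}
\norm{A'}_2,\ \norm{B'}_2\le K\lambda_{\min}(H),
\qquad \cond(H)\le K^2 .
\end{equation}
The next lemma analyzes one round of Rinse. The operator $U$ never exceeds $H^{-1}$, yet on the sampled distribution it is within about $K$ of $H^{-1}$.

\begin{lemma}\label{lem:round}
Let $H$ be two-way $K$-conditioned, let $W$ be any Gaussian matrix, and let $\ell=\log(dK/\delta)$. From $\tO(1)$ samples of $W$ and $\tO(1)$ queries one can find, with probability $1-\delta$, Kronecker sums $S,D\succ0$ such that $U=SD^{-1}S$ satisfies
\[
U\preceq H^{-1}
\qquad\text{and}\qquad
\E_W\norm{W}_{U^{-1}}^2\le\beta\,\E\norm{W}_H^2 ,
\]
for an explicit $\beta=\tO(K)$.
\end{lemma}

\begin{proof}
Form $L,R,S$ as in Lemma~\ref{lem:key} with $\eta=1/(dK)$, and compute $\mathcal E=\sum_{j=0}^s\norm{W_j}_H^2$. By Lemma~\ref{lem:conc}(iii), $\mathcal E\le\tO(1)\,\E\norm{W}_H^2$.

By \eqref{eq:crude}, $\eps\Tr A'\le\lambda_{\min}(H)\norm{W_0}_\frob^2\le\norm{W_0}_H^2$. By \eqref{eq:twoway}, $\Tr(A'W_j^{}W_j\tr)\le\norm{W_j}_H^2$. Summing gives $\Tr(A'L)\le\mathcal E$. For every $Z$ with $\norm{Z}_2\le1$ it follows that
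\[
\norm{L^{1/2}Z}_H^2\le K\Tr(L^{1/2}A'L^{1/2}ZZ\tr)\le K\mathcal E .
\]
The same argument with $B'$ gives $\norm{ZR^{1/2}}_H^2\le K\mathcal E$. Thus $\norm{SZ}_H^2\le4K\mathcal E$.

Apply Lemma~\ref{lem:cover} to $M=SHS$ with $\nu=4K\mathcal E$, and let $D=D_1\oplus D_2$ be its output. Inverting $SHS\preceq D$ gives $SD^{-1}S\preceq H^{-1}$. By \eqref{eq:sum} and Lemma~\ref{lem:key},
\[
\E_W\norm{W}_{U^{-1}}^2=\E_W\norm{S^{-1}W}_D^2\le(\Tr D_1+\Tr D_2)\,\E_W\norm{S^{-1}W}_2^2=\tO(K\mathcal E).\qedhere
\]
\end{proof}

To sample the slow directions we must solve linear systems in $H$, which is the problem we started with. We break this circle by lowering a ridge gradually.

\begin{lemma}\label{lem:twoway}
Let $H$ be two-way $K$-conditioned and let $\ell=\log(dK/\delta)$. Using $\tO(\sqrt K)$ queries one can find, with probability $1-\delta$, an operator $Q\succ0$ with $\cond(QH)=\tO(K)$.
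\end{lemma}

\begin{proof}
One query gives a Rayleigh quotient $\mu$ of $H$. By \eqref{eq:crude}, the spectrum of $H$ lies in $[\mu/K^2,\mu K^2]$. Let
\[
\lambda=\mu K^2,\qquad i_{\max}=\lceil4\log_2K\rceil,\qquad H_i=H+2^{-i}\lambda I .
\]
Then $H_i\preceq H_{i-1}\preceq2H_i$ and $H\preceq H_{i_{\max}}\preceq2H$. Each $H_i$ is two-way $K$-conditioned, as one sees by adding $2^{-i}\lambda I$ to $A'$ and $B'$.

Take $\beta\ge1$ from Lemma~\ref{lem:round}, and put $J=\lceil p\ln\ln(60e\beta)\rceil$ and $\bar J=1+Ji_{\max}$. Start from $Q=I/(2\lambda)$, so that $\frac12H_0^{-1}\preceq Q\preceq H_0^{-1}$. In stage $i$ we add $J$ terms to $Q$, each obtained from Lemma~\ref{lem:round} applied to $H_i$. We prove by induction that $Q\succeq H_i^{-1}/(30\beta)$ at the end of stage $i$.

Throughout stage $i$ we have $Q\succeq H_i^{-1}/(60\beta)$ by the induction hypothesis. Also, every term of $Q$ is at most $H_i^{-1}$. So $T=H_i^{1/2}QH_i^{1/2}$ has its spectrum in $[1/(60\beta),\bar J]$. Choose a polynomial $q$ of degree $\tO(\sqrt K)$ with $|xq(x)-1|\le1/(2p)$ on this interval. In each round, apply Lemma~\ref{lem:round} to
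\[
W=q(QH_i)^{p/2}\xi,\qquad\xi\sim\mathcal N(0,Q).
\]
A sample costs $\tO(\sqrt K)$ queries. The Gaussian matrix $H_i^{1/2}W=q(T)^{p/2}H_i^{1/2}\xi$ has covariance $T^{1-p}(Tq(T))^p$, which lies between $\frac12T^{1-p}$ and $2T^{1-p}$. Lemma~\ref{lem:boost}, with $\Sigma=H_i^{-1}$ and $\alpha=60\beta$, completes the induction.

At the end, $H^{-1}/(60\beta)\preceq Q\preceq\bar JH^{-1}$.
\end{proof}

It remains to reach coordinates in which \eqref{eq:twoway} holds. We prove the following lemma in Appendix~\ref{app:calibrate}.

\begin{lemma}\label{lem:calibrate}
Let $H$ satisfy \eqref{eq:class} and let $\ell=\log(d\chi/\delta)$. Using $\tO(\gamma\kappa)$ queries one can find, with probability $1-\delta$, invertible matrices $F_1,F_2$ such that $F_1\tr AF_1^{}$ and $F_2\tr BF_2^{}$ both have condition number at most $\kappa'=80\kappa\lceil\ln\chi\rceil$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
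Take $F_1,F_2$ from Lemma~\ref{lem:calibrate}. Let $F=F_1\otimes F_2$, $\bar H=F\tr HF$, $\bar A=F_1\tr AF_1^{}$ and $\bar B=F_2\tr BF_2^{}$. With $A'=\lambda_{\min}(\bar B)\bar A$ we have
\[
A'\otimes I\preceq\bar A\otimes\bar B\preceq\bar H\preceq\kappa\,\bar A\otimes\bar B\preceq\kappa\kappa'\,A'\otimes I .
\]
The same holds on the other side with $B'=\lambda_{\min}(\bar A)\bar B$. Thus $\bar H$ is two-way $K$-conditioned with $K=\kappa\kappa'=\tO(\kappa^2)$. Lemma~\ref{lem:twoway} uses $\tO(\kappa)$ queries to find $\bar Q$ with $\cond(\bar Q\bar H)=\tO(\kappa^2)$. Return $Q=F\bar QF\tr$, for which $QH$ is similar to $\bar Q\bar H$.
\end{proof}

The preconditioner is also useful beyond quadratics. Let $f$ be twice continuously differentiable, suppose that all its Hessians satisfy \eqref{eq:class} with the same $A$ and $B$, and allow Hessian--vector products at one point. If $\nabla^2f(W)\preceq\omega\nabla^2f(W')$ for all $W,W'$ and a constant $\omega$, then Theorem~\ref{thm:main} reduces the global condition number of $f$ to $\tO(\kappa^2)$. Without this assumption, Lemma~\ref{lem:calibrate} alone reduces it to $\kappa\kappa'^2=\tO(\kappa^3)$. Accelerated gradient descent then takes $\tO(\kappa\log(1/\varepsilon))$ and $\tO(\kappa^{3/2}\log(1/\varepsilon))$ steps, respectively.

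\section{Rinse for tensors}

Now let $f$ be a quadratic on $\R^{n_1\times\cdots\times n_k}$ whose Hessian satisfies
\begin{equation}\label{eq:tensor}
\bigotimes_{i=1}^kA_i\preceq H\preceq\kappa\bigotimes_{i=1}^kA_i,
\qquad I\preceq H\preceq\chi I,
\end{equation}
for unknown $A_i\succ0$. Estimating each factor up to $\kappa$ would leave a condition number of $\kappa^{k+1}$. In fact the exponent need not grow with the order. The \emph{size} of a group of modes is the product of their dimensions, and the empty group has size one.

\begin{theorem}\label{thm:tensor}
Assume \eqref{eq:tensor}, and partition the modes into three groups of sizes $N_1\ge N_2\ge N_3$. Let $\gamma=N_1/N_2$ and $\ell=\log(N_1\chi/\delta)$. With probability $1-\delta$, an $\varepsilon$-minimizer can be found with
\[
\tO\big(\gamma\kappa+\kappa\log(1/\varepsilon)\big)\quad\text{if }N_3=1,
\qquad\qquad
\tO\big(\gamma\kappa+\kappa^{3/2}\log(2/\varepsilon)\big)\quad\text{in general}
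\]
gradient evaluations.
\end{theorem}

Every cubical tensor of order $k\ge2$ admits $\gamma=1$, with $N_3=1$ when $k$ is even. A $256\times3\times3\times256$ convolution kernel also has $\gamma=1$ and $N_3=1$.

\begin{proof}
Grouping the modes turns \eqref{eq:tensor} into the same condition with three factors $P_1,P_2,P_3$. If $N_3=1$, this is \eqref{eq:class} and Theorem~\ref{thm:main} applies.

In general, restrict $H$ to the tensors supported on a box of coordinates. The restriction still satisfies \eqref{eq:tensor}, with principal submatrices as factors, and a query to it is a query to $H$. Lemma~\ref{lem:calibrate} applied to an $N_1\times N_2\times1$ box calibrates $P_1$ and $P_2$. Applied to an $N_3\times1\times N_3$ box, it calibrates $P_3$. In the new coordinates each factor has condition number at most $\kappa'$. Viewed as an operator on $N_1\times N_2N_3$ matrices, the Hessian is then two-way $\kappa\kappa'^2$-conditioned. We conclude with Lemma~\ref{lem:twoway} and conjugate gradients.
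\end{proof}

\section{Lower bounds}\label{sec:lower}

We show that both exponents in Theorem~\ref{thm:main} are optimal, for matrices and for tensors.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $\kappa\ge2$. Consider quadratics on $(\R^n)^{\otimes k}$ that satisfy \eqref{eq:tensor} with $\chi=\kappa^k$.
\begin{enumerate}[label=(\roman*),nosep]
\item Let $n$ be even. For every randomized algorithm that makes fewer than $n/2$ queries and outputs an arbitrary operator $Q\succ0$, there is an instance on which $\cond(QH)\ge\kappa^2$ with probability at least $1/2$.
\item Let $n\ge C\kappa^{13}$ and $\varepsilon=n^{-2}$. Every randomized algorithm that finds an $\varepsilon$-minimizer of each instance with probability $5/6$ needs $c\kappa\log(1/\varepsilon)$ gradient evaluations.
\end{enumerate}
\end{theorem}

For the second part we use the following result, which combines Proposition~2.2, Theorem~2.4 and Lemma~2.9 of~\cite{dem}.

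\begin{lemma}[Derezi\'nski, Epperly and Meyer~\cite{dem}]\label{lem:dem}
Let $\kappa\ge2$, let $t\ge1$ be an integer, and let $n\ge Ct^6e^{8(t+1)/\kappa}$. Suppose that a randomized algorithm, for every $n\times n$ matrix $I\preceq M\preceq\kappa^2I$ and every vector $v$, returns with probability $5/6$ a vector $x$ with $\norm{x-M^{-1}v}\le\norm{M^{-1}}_\frob\norm{v}/n$. Then it uses at least $\lfloor t/2\rfloor$ products with $M$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We hide an arbitrary matrix $I\preceq M\preceq\kappa^2I$ in a single fiber. Let $B=\diag(1,1/\kappa,\ldots,1/\kappa)$ and $E=(e_1^{}e_1\tr)^{\otimes(k-1)}$, and define
\[
H=M\otimes E+\kappa\,I\otimes\big(B^{\otimes(k-1)}-E\big),
\qquad
P=M^{1/2}\otimes B^{\otimes(k-1)} .
\]
Both operators act separately on the fibers along the first mode. On the fiber selected by $E$, they act as $M$ and $M^{1/2}$. On any other fiber they act as $\kappa^{1-j}I$ and $\kappa^{-j}M^{1/2}$, for some $1\le j\le k-1$. Since $I\preceq M^{1/2}\preceq\kappa I$, we get $P\preceq H\preceq\kappa P$. After multiplication by the known scalar $\kappa^{k-2}$, which we ignore, $H$ satisfies \eqref{eq:tensor}. A query to $H$ can be simulated by one product with $M$.

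(i) Let $M=I+(\kappa^2-1)\Pi$, where $\Pi$ is a uniformly random projection of rank $n/2$. By averaging, it suffices to treat deterministic algorithms. After products with $x_1,\ldots,x_t$, the algorithm knows $\Pi$ on the invariant subspace spanned by the $x_i$ and the $\Pi x_i$. Let $\mathcal F$ be its orthogonal complement. We may assume that each new $x_i$ is a unit vector in the current $\mathcal F$.

Almost surely, each product then removes one dimension of the range of $\Pi$ and one dimension of its kernel from $\mathcal F$. The conditional law of $\Pi$ is invariant under rotations of $\mathcal F$. So at the end $\mathcal F\neq0$, and the restriction of $\Pi$ to $\mathcal F$ is a uniformly random projection of rank $\dim\mathcal F/2$.

Replace this restriction by the complementary projection, and call the resulting Hessian $H'$. Given the transcript, $H$ and $H'$ have the same law. The map $H^{-1}H'$ has eigenvalues $\kappa^2$ and $\kappa^{-2}$, so
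\[
\cond(QH)\,\cond(QH')\ge\cond(H^{-1}H')\ge\kappa^4 .
\]
By symmetry, $\cond(QH)\ge\kappa^2$ with probability at least $1/2$.

(ii) Let $f(W)=\frac12\norm{W}_H^2-v\tr x$, where $x$ is the selected fiber of $W$. An $\varepsilon$-minimizer satisfies
\[
\norm{x-M^{-1}v}^2\le\norm{x-M^{-1}v}_M^2\le\varepsilon\,v\tr M^{-1}v\le\norm{v}^2/n^2 .
\]
As $\norm{M^{-1}}_\frob\ge\sqrt n/\kappa^2\ge1$, this meets the accuracy required in Lemma~\ref{lem:dem}. Take $t=\lfloor\kappa\ln(n)/16\rfloor-1$. Then $e^{8(t+1)/\kappa}\le\sqrt n$, and the hypothesis on $n$ holds when the constant in $n\ge C\kappa^{13}$ is large enough.
\end{proof}

For $k=2$ the hard Hessian is exactly a sum of two Kronecker products. It is also exactly diagonal in a Kronecker product of orthonormal bases, which is the structure used by SOAP~\cite{soap}. It still requires $\sqrt\chi$ gradients, so Theorem~\ref{thm:main} has no analogue for either of these larger classes.

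\section{Implementation details}\label{sec:impl}

We count exact real operations and charge cubic time for an eigendecomposition. Once the factors of a Kronecker sum are diagonalized, any power of it can be applied with four matrix multiplications and an entrywise scaling. In Lemma~\ref{lem:cover} each $Q_j$ is a single Kronecker sum, so it is cheap to invert and to sample from.

In Lemma~\ref{lem:twoway}, $Q$ is a multiple of the identity plus $\tO(1)$ terms $SD^{-1}S$, and it is never inverted. To sample $\mathcal N(0,Q)$ one adds an independent sample for each term, namely $SD^{-1/2}Z$ with $Z$ standard Gaussian. Calibration uses only products and decompositions of matrices with sides $m$ and $n$.

Rinse therefore takes $\tO(m^3+n^3)$ operations per gradient and $\tO(m^2+n^2)$ memory, matching Shampoo up to logarithms. In Theorem~\ref{thm:tensor} these costs refer to the flattened shape. We have not optimized the powers of the logarithms, which are large, and we make no claim about practical performance.

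\appendix

\section{Calibration: Technical proofs}\label{app:calibrate}

Calibration needs spectral-norm estimates of partial traces. The natural estimator $X$ has small $\E[X\tr X]$, while $\E[XX\tr]$ may be larger by a factor of the dimension. Matrix concentration requires both to be small. When the mean is symmetric, one of the two is enough.

\begin{lemma}\label{lem:mean}
Let $X$ be a random $m\times m$ matrix with symmetric mean $G$ and $\E[X\tr X]\preceq I$, and let $0<\zeta<1$. From $\mathrm{poly}(\log(2m/\delta)/\zeta)$ samples one can compute, with probability $1-\delta$, a symmetric $\widehat G$ with $\norm{\widehat G-G}_2\le\zeta$.
\end{lemma}

\begin{proof}
Let $\tau=6(1+\log_2m)/\zeta$. Let $\Theta$ be the projection onto the left singular vectors of $X$ whose singular values exceed $\tau$. Then $\norm{(I-\Theta)X}_2\le\tau$ and $\Tr\E\Theta\le\E\norm{X}_\frob^2/\tau^2\le m/\tau^2$. By Lemma~\ref{lem:conc}(i), averaging $O(\tau^4\log(2m/\delta))$ samples gives matrices $\widehat\Theta$ and $\widehat X$ with
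\[
\norm{\widehat\Theta-\E\Theta}_2\le1/\tau^2,
\qquad
\norm{\widehat X-\E[(I-\Theta)X]}_2\le1/\tau .
\]
At least $\lceil m/2\rceil$ eigenvalues of $\E\Theta$ are at most $2/\tau^2$. Let $\Pi$ project onto the $\lceil m/2\rceil$ lowest eigenvectors of $\widehat\Theta$. Every unit vector $u$ in its range has $u\tr(\E\Theta)u\le4/\tau^2$. For every unit vector $x$, the Cauchy--Schwarz inequality then gives
\[
|u\tr\E[\Theta X]x|\le\big(\E\norm{\Theta u}^2\big)^{1/2}\big(\E\norm{Xx}^2\big)^{1/2}\le2/\tau .
\]
Hence $\norm{\Pi\widehat X-\Pi G}_2\le3/\tau$.

Write $\Pi^\perp=I-\Pi$. Since $G$ is symmetric,
\[
G=\Pi G+\Pi^\perp(\Pi G)\tr+\Pi^\perp G\Pi^\perp .
\]
We know the first two terms up to a total error of $6/\tau$. The third is the mean of $\Pi^\perp X\Pi^\perp$, which satisfies the hypothesis on a space of dimension $\lfloor m/2\rfloor$. Recurse with fresh samples. There are at most $1+\log_2m$ levels, so the total error is at most $\zeta$, and symmetrizing the result does not increase it.
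\end{proof}

\begin{lemma}\label{lem:probe}
Let $H$ be a symmetric operator, let $Z\in\R^{m\times n}$ be standard Gaussian, and let $X=(HZ)Z\tr$. Then $\E X=\Tr_2H$, and $\E\norm{(X-\Tr_2H)x}^2\le2\Tr H^2$ for every unit vector $x$. The same holds for $(HZ)\tr Z$ and $\Tr_1H$.
\end{lemma}

\begin{proof}
We have $e_i\tr Xx=Z\bullet M_iZ$ with $M_i=H(e_ix\tr\otimes I)$. This Gaussian quadratic form has mean $\Tr M_i=e_i\tr(\Tr_2H)x$. Its variance is at most $2\Tr(M_i^{}M_i\tr)=2\Tr(H^2(e_i^{}e_i\tr\otimes I))$. Sum over $i$. The second statement follows by transposition.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:calibrate}}

We construct $F_2$; a second run with rows and columns exchanged gives $F_1$. The idea is to let the scale of $H$ grow while capping both partial traces. The cap on the rows is four times looser, so in the long run it is the cap on the columns that binds.

Let $r=5\lceil\ln\chi\rceil$ and $\zeta=1/r$. Start from $Y_0=(mn\chi)^{-1/2}I_m$ and $Z_0=I_n$. For $t=0,\ldots,r$ define
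\begin{gather*}
H_t=(Y_t\otimes Z_t)\tr H(Y_t\otimes Z_t),\qquad
A_t=Y_t\tr AY_t^{},\qquad B_t=Z_t\tr BZ_t^{},\\
L_t=\tfrac m4\Tr_2H_t,\qquad R_t=n\Tr_1H_t,\qquad \tau_t=n\Tr A_t .
\end{gather*}
Taking a partial trace in $A_t\otimes B_t\preceq H_t\preceq\kappa A_t\otimes B_t$ gives
\begin{equation}\label{eq:marginal}
\tau_tB_t\preceq R_t\preceq\kappa\tau_tB_t .
\end{equation}
In step $t$ we compute estimates with $L_t\preceq\widehat L_t\preceq L_t+\zeta I$ and $R_t\preceq\widehat R_t\preceq R_t+\zeta I$, as explained below. We then set
\[
a_t=\sqrt2\,(I+\widehat L_t)^{-1/2},\qquad
b_t=(I+\widehat R_t)^{-1/2},\qquad
Y_{t+1}=Y_ta_t,\qquad Z_{t+1}=Z_tb_t .
\]
The output is $F_2=Z_r$.

\paragraph{The partial traces stay bounded.}
We claim that $L_t,R_t\preceq(1+\zeta)I$ for all $t$. This holds at $t=0$ because $H_0\preceq I/(mn)$. Since $b_t^2\preceq I$ and $a_t^2\preceq2I$, we have
\[
L_{t+1}\preceq a_tL_ta_t\preceq2\widehat L_t(I+\widehat L_t)^{-1},
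\qquad
R_{t+1}\preceq2b_tR_tb_t\preceq2\widehat R_t(I+\widehat R_t)^{-1}.
\]
Both estimates are at most $(1+2\zeta)I$, and $2x/(1+x)\le1+\zeta$ for $0\le x\le1+2\zeta$. The claim follows by induction. Together with \eqref{eq:marginal}, it gives
\begin{equation}\label{eq:top}
\norm{B_t}_2\le2/\tau_t .
\end{equation}

\paragraph{The estimates are cheap.}
Using $H_t\preceq\kappa\norm{B_t}_2\,A_t\otimes I$, then $\Tr_2H_t\preceq(8/m)I$, and then \eqref{eq:top}, we get
\[
\Tr H_t^2\le\kappa\norm{B_t}_2\Tr(A_t\Tr_2H_t)\le\kappa\cdot\frac2{\tau_t}\cdot\frac{\tau_t}{n}\cdot\frac8m=\frac{16\kappa}{mn}.
\]
Average $\lceil32\gamma\kappa\rceil$ independent copies of the estimator in Lemma~\ref{lem:probe}, and scale by $m/4$ or by $n$. The result $X$ has mean $L_t$ or $R_t$, and satisfies $\E\norm{(X-\E X)x}^2\le1$ for unit $x$. Thus $\E[X\tr X]\preceq5I$. Lemma~\ref{lem:mean}, applied to $X/\sqrt5$, estimates the mean within $\zeta/2$ from $\tO(\gamma\kappa)$ queries. Adding $\zeta I/2$ gives $\widehat L_t$ or $\widehat R_t$.

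\paragraph{The row factor grows.}
Since $a_t^2\succeq I/(1+\zeta)$, we have $\tau_{t+1}\ge\tau_t/(1+\zeta)$. Hence $\tau_t\le e\tau_r$ for all $t\le r$. Next, $\frac1m\Tr L_t=\frac14\Tr H_t=\frac1{4n}\Tr R_t$, so
\[
\tfrac1m\Tr\widehat L_t\le\tfrac14(1+\zeta)+\zeta\le\tfrac12 .
\]
By the arithmetic--geometric mean inequality, $\det(a_t^2)^{1/m}\ge4/3$. Using that inequality again, and $(4/3)^r\ge\chi$, we obtain
\begin{equation}\label{eq:growth}
\tau_r\ge mn\det(A_r)^{1/m}\ge mn\,(4/3)^r\lambda_{\min}(A_0)\ge\lambda_{\min}(A).
\end{equation}

\paragraph{The column factor becomes well conditioned.}
Let $y_t=\norm{B_t^{-1}}_2$. As $B_{t+1}=b_tB_tb_t$, the upper bound in \eqref{eq:marginal} gives
\[
y_{t+1}=\norm{B_t^{-1/2}(I+\widehat R_t)B_t^{-1/2}}_2\le(1+\zeta)y_t+\kappa\tau_t .
\]
Unrolling yields $y_r\le ey_0+e^2r\kappa\tau_r$. From $\kappa A\otimes B\succeq I$ and \eqref{eq:growth} we have $y_0\le\kappa\lambda_{\min}(A)\le\kappa\tau_r$. By \eqref{eq:top},
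\[
\cond(B_r)\le2y_r/\tau_r\le(2e+2e^2r)\kappa\le16r\kappa=\kappa' .
\]
This completes the proof.\qed

\section{Additional proofs}\label{app:more}

\subsection{Proof of Lemma~\ref{lem:conc}}

Part (i) is the matrix Hoeffding inequality~\cite{tropp}, applied to symmetric dilations.

For (ii), the tail bound for Gaussian matrix series~\cite{tropp} states that $\Pr(\norm{V}_2\ge t\sigma)\le2de^{-t^2/2}$. Integrating it gives the bound on $\E\norm{V}_2^2$. It also shows that the truncated matrix $V^2\,\mathbf 1\{\norm{V}_2^2\le C\sigma^2\log(2d)\}$ has mean within $\sigma^2/8$ of $\E V^2$. This matrix is at most $V^2$, so applying (i) to it proves the second claim.

For (iii), normalize so that $\norm{y}^2=\sum_i\lambda_ig_i^2$, with $\sum_i\lambda_i=1$ and independent standard Gaussians $g_i$. Then
\[
\Pr(\norm{y}^2\le t)\le\sqrt e\;\E e^{-\norm{y}^2/2t}=\sqrt e\,\prod_i(1+\lambda_i/t)^{-1/2}\le\sqrt{et}.
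\]
By convexity $\E e^{\norm{y}^2/4}\le\E e^{g_1^2/4}=\sqrt2$, which gives the upper tail.\qed

\subsection{Proof of Lemma~\ref{lem:boost}}

We first show that all $T,U\succ0$ satisfy
\begin{equation}\label{eq:trace}
\Tr(T+U)^{-p}\le\Tr(U^{-1}T^{1-p}).
\end{equation}
Let $G=(I+T^{-1/2}UT^{-1/2})^{-1/2}$. Then $G\preceq I$ and $G^2\preceq T^{1/2}U^{-1}T^{1/2}$. The operator $(T+U)^{-1}=T^{-1/2}G^2T^{-1/2}$ has the same spectrum as $GT^{-1}G$. For a unit vector $v$ we have $\norm{Gv}\le1$, so Jensen's inequality gives $(v\tr GT^{-1}Gv)^p\le v\tr GT^{-p}Gv$. Summing over an eigenbasis of $GT^{-1}G$ yields $\Tr(T+U)^{-p}\le\Tr(G^2T^{-p})$, and \eqref{eq:trace} follows.

Now take $U=\Sigma^{-1/2}U_j\Sigma^{-1/2}$, so that $T_{j+1}=T_j+U$. The hypothesis implies $\Tr(U^{-1}T_j^{1-p})\le4\beta\Tr T_j^{1-p}$. Put $\phi_j=(\Tr T_j^{-p})^{1/p}$. By \eqref{eq:trace}, H\"older's inequality and $(mn)^{1/p}\le e$,
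\[
\phi_{j+1}^p\le4\beta\Tr T_j^{1-p}\le4e\beta\,\phi_j^{p-1}.
\]
So $x_j=\ln(\phi_j/4e\beta)$ satisfies $x_{j+1}\le(1-1/p)x_j$. Also $x_0\le\ln\alpha$, because $\phi_0\le e\alpha$. For $J\ge p\ln\ln(e\alpha)$ we conclude that $x_J\le1$, and therefore $\norm{T_J^{-1}}_2\le\phi_J\le4e^2\beta\le30\beta$.\qed

\end{document}
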